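\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\NN{\mathbb{N}}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\EE{\mathbb{E}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\sA{\mathsf{A}}

\title{Sharp Smoothed Sobolev Approximation by Linearized\\ Shallow Networks with Arbitrary Inner Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well a linearized shallow network with an analytic activation approximates when its $n$ inner parameters are chosen by an adversary and then perturbed by noise of size $\delta$. For the two families of neurons of Li, Mao and Xu, in dimension $d\ge2$, we prove that the worst-case expected $H^r$-to-$H^s$ error has the exact order
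$$\min\Big\{1,\frac{\log^{d-1}(e/\delta)}{n}\Big\}^{\frac{r-s}{d}},\qquad 0<\delta\le1.$$
Thus every bounded parameter set, however degenerate, is optimal up to a power of $\log n$ after a polynomially small perturbation. When $\delta\le n^{-1/d-\varepsilon}$, even a perturbation chosen with full knowledge of the set cannot improve this order. The logarithm does not occur on product grids: any fixed fraction of any grid attains the optimal order, by a Schwartz--Zippel lemma for analytic functions. In a thin box, grids are therefore strictly better than independent samples.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\RR^d$, $d\ge2$, be a bounded Lipschitz domain, and let $\phi(z,\cdot)$ be a neuron with inner parameter $z$. A family $Z=(z_j)_{j=1}^n$ determines the linearized shallow network $\cL(Z)=\operatorname{span}\{\phi(z_j,\cdot):1\le j\le n\}$. Its error on a Sobolev ball is
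\begin{equation}\label{eq:error}
\cE(Z)=\sup_{\|f\|_{H^r(\Omega)}\le1}\ \inf_{g\in\cL(Z)}\|f-g\|_{H^s(\Omega)},\qquad r>s\ge0.
\end{equation}
The theory of Kolmogorov widths \cite{pinkus} gives, for every $Z$,
\begin{equation}\label{eq:width}
\cE(Z)\gtrsim n^{-\frac{r-s}{d}}.
\end{equation}
The order $n^{-r/d}$ in $L^2$ was attained by Mhaskar \cite{mhaskar} with a tightly clustered grid of weights, and by Petrushev \cite{petrushev} with a product of cubature directions and biases. Fixed ReLU$^k$ neurons attain it in a bounded range of $r$ \cite{liu}.

Li, Mao and Xu \cite{lmx} recently attained this order with analytic activations and parameters spread over fixed intervals. For the neurons $\sigma(w\cdot x)$, where the Taylor coefficients of $\sigma$ satisfy a non-cancellation condition, they use a product of quasi-Chebyshev sets. For the neurons $\tanh(\theta\cdot x-b)$, $|\theta|=1$, they use quasi-uniform directions and quasi-Chebyshev biases. Some restriction on the parameters is necessary. If all the weights lie in a hyperplane through the origin, the network is constant in one direction, whatever its width.

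This raises the question of how fragile such failures are. \emph{If an arbitrary bounded parameter set is perturbed by an amount $\delta$, what Sobolev rate is guaranteed?} Put
\begin{equation}\label{eq:Phi}
\Phi_n(L)=\min\{1,L^{d-1}/n\}^{\frac{r-s}{d}}.
\end{equation}
For both families of neurons, and for independent perturbations $\xi_j$ uniform in $[-\delta,\delta]^d$, we prove
\begin{equation}\label{eq:intro}
\sup_{Z\in([-1,1]^d)^n}\EE\,\cE(Z+\xi)\simeq\Phi_n\big(\log(e/\delta)\big),
\end{equation}
uniformly in $n\ge1$ and $0<\delta\le1$. Noise of size $n^{-100}$ therefore costs exactly the factor $(\log n)^{(d-1)(r-s)/d}$. Noise of size $\exp(-n^\beta)$ gives the rate $n^{-(1-(d-1)\beta)(r-s)/d}$ when $0<\beta<1/(d-1)$, and guarantees no convergence for larger $\beta$. The lower bound holds for every noise distribution. For $\delta\le n^{-1/d-\varepsilon}$ it holds even if the perturbation may depend on $Z$.

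The worst configurations fill a slab of thickness $e^{-L}$, with $L\simeq\log(e/\delta)$. Informally, one power of the thin variable is as small there as $L$ powers of the others. Hence $n$ generic parameters resolve degree $mL$ in $d-1$ directions but only degree $m$ in the last, where $n\simeq m^dL^{d-1}$. A grid with equally many points in each direction escapes this loss. We show that every $n$-point subset of an arbitrary grid with $M$ points per coordinate satisfies
\begin{equation}\label{eq:introgrid}
\cE(Z)\lesssim(M^{d-1}/n)^{r-s},
\end{equation}
and that this is sharp. The product structure in \cite{lmx} is thus a real advantage. In particular, the two networks above keep their rate after an adversary deletes $99\%$ of the neurons.

The closest earlier results concern prescribed designs \cite{lmx,bideng} or samples from a prescribed distribution. Fu and Wang \cite{fuwang} obtain the order $(n/\log n)^{-(r-s)/d}$ for sigmoidal neurons with growing weights, sampled from a density that is bounded below on the whole parameter domain. The same order is proved in \cite{lmxsphere} for uniform samples on the sphere, and in \cite{mingyu} for random Fourier features. These three papers also bound the outer coefficients, which we do not. Their hypotheses do not cover perturbed sets, which may occupy a vanishing part of the parameter domain. The perturbation model comes from the smoothed analysis of algorithms \cite{spielman}, and its bounded-density form is that of \cite{beier}. Smoothed weights have been used in learning shallow networks \cite{awasthi}. We know of no earlier approximation rate in this model.

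As in \cite{mhaskar,lmx}, our upper bounds reproduce polynomials with exponentially small error. By duality, this becomes a Schwarz lemma for analytic functions that vanish on $Z$. Such lemmas are classical in transcendence theory, for well-distributed points and for complete Cartesian products \cite{bombieri,waldschmidt}. Our main tool is an approximate division lemma. It can be viewed as a uniform, finite-scale counterpart of the formula relating widths of analytic functions to capacity (see \cite{bandtlow}), combined with the Alexander--Taylor comparison of capacities \cite{alexander}. Its proof uses neither result.

Section~\ref{sec:prelim} introduces the neurons and recalls three standard estimates. Section~\ref{sec:main} contains the statements, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conclusion} records what remains open.

\section{Preliminaries}\label{sec:prelim}

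We fix an integer $s\ge0$, real numbers $r>s$ and $R\ge1$, a closed cube $B\subset\Omega$, and $D\ge1$ with $|x|\le D$ on $\Omega$. The positive constants $C,c,\gamma$, and those hidden in $\lesssim$, $\gtrsim$ and $\simeq$, depend only on these data and on the activation. They may change from line to line. We write
$$Q_\rho=[-\rho,\rho]^d,\qquad Q=Q_{1/8},\qquad \Delta_\rho=\{z\in\CC^d:|z|_\infty<\rho\}.$$

\begin{definition}[Neurons]\label{def:neurons}
Throughout, $\phi(z,x)$, $z\in\RR^d$, is one of the following.
\begin{enumerate}
\item[(A)] $\phi(z,x)=\sigma(z\cdot x)$, where $\sigma$ is real analytic on $\RR$ and, for some $c_\sigma,\rho_\sigma>0$,
\begin{equation}\label{eq:noncancel}
|\sigma^{(k)}(0)|/k!\ge c_\sigma\rho_\sigma^{-k},\qquad k\ge0.
\end{equation}
\item[(B)] $\phi(z,x)=\tanh(\theta(u)\cdot x-z_1)$, where $u=(z_2,\dots,z_d)$ and $\theta(u)=\dfrac{(1-|u|^2,\,2u)}{1+|u|^2}$.
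\end{enumerate}
\end{definition}

Condition \eqref{eq:noncancel} is taken from \cite{lmx}, where it is verified for shifts of $\tanh$, of the sigmoid and of $\arctan$, and for rational functions such as $(1+t)/(1+t^2)$. In (B), the map $\theta$ sends the unit ball onto the hemisphere $\theta_1\ge0$. Since $\tanh$ is odd, every neuron $\tanh(\theta\cdot x-b)$ with $|\theta|=1$ equals $\pm\phi(z,x)$ for some $z$ with $|u|\le1$.

Two facts about polynomials will be used; see \cite[Sections 4.1 and 4.2]{lmx}. On a fixed cube $B'$ of any dimension, a polynomial $p=\sum c_\alpha x^\alpha$ of degree at most $k$ satisfies
\begin{equation}\label{eq:coeff}
\textstyle\sum_\alpha|c_\alpha|\le C^{k+1}\|p\|_{L^2(B')}.
\end{equation}
For $f\in H^r(\Omega)$ and $k\ge0$, Jackson's theorem provides a polynomial $p$ of degree at most $k$ with
\begin{equation}\label{eq:jackson}
\|f-p\|_{H^s(\Omega)}\lesssim(k+1)^{-(r-s)}\|f\|_{H^r(\Omega)}.
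\end{equation}

\subsection{Small values of analytic functions}

\begin{lemma}[Propagation of smallness]\label{lem:prop}
Let $U\subset\CC^k$ be open and connected, let $K\subset U$ be compact, and let $B'\subset U\cap\RR^k$ be a closed cube. There are $C,\gamma>0$, depending on $U,K,B'$, such that $\sup_K|F|\le C(\sup_{B'}|F|)^\gamma$ for every holomorphic $F$ on $U$ with $|F|\le1$.
\end{lemma}
\begin{proof}
The two-constants theorem, applied in each variable, gives the estimate on a small complex ball about the centre of $B'$. The three-circles theorem carries it along finitely many chains of balls that cover $K$.
\end{proof}

\begin{definition}
For $m\ge1$, let $\cF_m$ be the set of holomorphic functions $F$ on $\Delta_2$ that are real at real points and satisfy $|F|\le1$ and $\max_Q|F|\ge e^{-m}$.
\end{definition}

The number $m$ plays the role of a degree. The following Remez-type inequality is well known; see \cite{nsv} for a stronger form.

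\begin{lemma}\label{lem:remez}
For $F\in\cF_m$ and $t>0$, the set $\{z\in Q:|F(z)|\le e^{-t}\}$ has volume at most $Ce^{-t/m}$.
\end{lemma}
\begin{proof}
We use Cartan's estimate \cite[Chapter I, Theorem 11]{levin}. Let $f$ be holomorphic on $|\lambda|\le2e\rho$, with $f(0)=1$ and $|f|\le e^m$, and let $0<\varepsilon\le3e/2$. Then $\log|f|>-m(2+\log\frac{3e}{2\varepsilon})$ on $|\lambda|\le\rho$, outside discs whose radii sum to at most $4\varepsilon\rho$.

Choose $z^0\in Q$ with $|F(z^0)|\ge e^{-m}$. Apply the estimate with $\rho=1/4$ to $F(z^0+\lambda v)/F(z^0)$, where $v$ is real and $|v|_\infty=1$. It shows that $\{\lambda\in[0,1/4]:|F(z^0+\lambda v)|\le e^{-t}\}$ has length at most $Ce^{-t/m}$. Integration over $v$ finishes the proof.
\end{proof}

\subsection{Independent points}

We need the $\varepsilon$-net theorem \cite{haussler} for points that are not identically distributed. The usual proof applies.

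\begin{lemma}\label{lem:net}
Let $z_1,\dots,z_n$ be independent points in $\RR^d$, and let $E$ be a Borel set. Let $W$ be a space of real polynomials with $\dim W\le N$, where $1\le N\le2n$, and let $\lambda\ge8$. Put $E_w=\{z\in E:w(z)>1\}$. With probability at least $1-2(2en/N)^N2^{-\lambda/2}$, every $E_w$, $w\in W$, with $\sum_j\Pr(z_j\in E_w)\ge\lambda$ contains some $z_j$.
\end{lemma}
\begin{proof}
Let $z_j'$ be independent copies of the $z_j$. If the conclusion fails for some $w$, then by Chebyshev's inequality $E_w$ contains at least $\lambda/2$ of the $z_j'$ with conditional probability at least $1/2$. Now fix the $2n$ points and exchange $z_j$ with $z_j'$ independently with probability $1/2$, which preserves their joint law. The sets $E_w$ have VC dimension at most $N$, so they cut out at most $(2en/N)^N$ subsets of the $2n$ points. A given subset with at least $\lambda/2$ elements contains only primed points with probability at most $2^{-\lambda/2}$.
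\end{proof}

\section{Main results}\label{sec:main}

All statements apply to both (A) and (B), with $\cE$ and $\Phi_n$ as in \eqref{eq:error} and \eqref{eq:Phi}. The first theorem needs no lower bound on the density of the parameters. It covers uniform or Gaussian noise of size $\delta$ added to arbitrary centres in $Q_1$.

\begin{theorem}\label{thm:upper}
Let $0<\delta\le1$, and let $Z=(z_j)_{j=1}^n$ be independent random points in $\RR^d$. Suppose that the average of their laws dominates a measure on $Q_R$ with mass at least $1/2$ and density at most $\delta^{-d}$. Then, with probability at least $1-C\exp(-cn/\log^2(n+1))$,
$$\cE(Z)\lesssim\Phi_n\big(\log(e/\delta)\big).$$
\end{theorem}

The next theorem gives the matching lower bounds. In (i), the perturbations $\xi_j$ need not be independent.

\begin{theorem}\label{thm:lower}
Let $n\ge1$ and $0<\delta\le1$.
\begin{enumerate}
\item[(i)] For every random element $\xi$ of $(Q_\delta)^n$ there is $Z\in(Q_1)^n$ such that, with probability at least $1/2$, $\cE(Z+\xi)\gtrsim\Phi_n(\log(e/\delta))$.
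\item[(ii)] There is $Z\in(Q_1)^n$ such that $\cE(Z+\xi)\gtrsim\Phi_n(\log(e+\delta^{-1}n^{-1/d}))$ for all $\xi\in(Q_\delta)^n$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:smoothed}
The equivalence \eqref{eq:intro} holds. Moreover, if $\varepsilon>0$ and $\delta\le n^{-1/d-\varepsilon}$, then, with constants also depending on $\varepsilon$,
$$\sup_{Z\in(Q_1)^n}\ \inf_{\xi\in(Q_\delta)^n}\cE(Z+\xi)\simeq\Phi_n\big(\log(e/\delta)\big).$$
\end{corollary}
\begin{proof}
We always have $\cE\lesssim1$, and the failure probability in Theorem~\ref{thm:upper} is $O(n^{-(r-s)/d})$. That theorem, with $R=2$, therefore gives both upper bounds. The lower bounds follow from Theorem~\ref{thm:lower}, because $\delta\le n^{-1/d-\varepsilon}$ implies $\delta^{-1}n^{-1/d}\ge\delta^{-d\varepsilon/(1+d\varepsilon)}$.
\end{proof}

We turn to product sets. For a positive integer $M$, an \emph{$M$-grid} is a set $X_1\times\dots\times X_k\times Y$, $0\le k\le d$, where each $X_i\subset\RR$ has at most $M$ points and $Y\subset\RR^{d-k}$ is $1/M$-separated in the maximum norm. The factor $Y$ is absent if $k=d$. No spacing condition is imposed on the $X_i$.

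\begin{theorem}\label{thm:grid}
Every $n$-point subset $Z$ of an $M$-grid in $Q_R$ satisfies $\cE(Z)\lesssim(M^{d-1}/n)^{r-s}$. Whenever $M^{d-1}\le n\le M^d$, some such subset satisfies the reverse inequality.
\end{theorem}

The upper bound rests on an analytic version of the Schwartz--Zippel lemma \cite{schwartz}.

\begin{theorem}\label{thm:sz}
A function in $\cF_m$ has at most $CmM^{d-1}$ zeros on any $M$-grid in $Q$, where $C$ depends only on $d$.
\end{theorem}

\begin{corollary}\label{cor:delete}
Consider the network of resolution $m$ in \cite[Theorem 1]{lmx}, with $\sigma$ as in (A), or the $\tanh$ network of resolution $m$ in \cite[Corollary 2]{lmx}. Any $\kappa m^d$ of its neurons span a space whose error \eqref{eq:error} is at most $C(\kappa m)^{-(r-s)}$. Here $C$ may depend on the parameter intervals and the quasi-uniformity constants.
\end{corollary}
\begin{proof}
The first parameter set is an $m$-grid. For the second, at least half of the chosen neurons have their directions in one of the hemispheres $\pm\theta_1\ge0$. After a change of sign if necessary, they have the form (B). Since $\theta(u)$ is Lipschitz, their parameters lie in an $M$-grid with $k=1$ and $M\simeq m$. Apply Theorem~\ref{thm:grid}.
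\end{proof}

The last corollary, proved in Section~\ref{sec:gridproof}, separates grids from independent samples. The Chebyshev distribution of a box is the product of the arcsine distributions of its sides.

\begin{corollary}\label{cor:separate}
There is $\eta_0>0$ with the following property. Let $n=M^d$ be large, let $h=e^{-\lfloor\log n\rfloor}$, and consider the box $[-\eta_0,\eta_0]^{d-1}\times[-h,h]$. Every product of $d$ sets of $M$ points in this box has $\cE\simeq n^{-(r-s)/d}$. With probability at least $1/3$, a set of $n$ independent samples from its Chebyshev distribution has $\cE\simeq(\log^{d-1}n/n)^{(r-s)/d}$.
\end{corollary}

\section{Proofs of the main results}\label{sec:proofs}

We begin with the duality argument and the division lemma, which together prove Theorem~\ref{thm:upper}. We then study parameters in a thin box and deduce Theorem~\ref{thm:lower}. The results on grids use both parts.

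\subsection{Duality and approximate division}

Choose $\eta\in(0,1]$ so that $z\mapsto\phi(z,\cdot)\in H^s(\Omega)$ extends to a bounded holomorphic map on
$$U=\{z\in\CC^d:\operatorname{dist}_\infty(z,Q_R)<2\eta\}.$$
Fix a finite cover of $Q_R$ by cubes $y+\eta Q$ with $y\in Q_R$.

\begin{lemma}\label{lem:dual}
Let $y+\eta Q$ be a cube of the cover and let $m\ge1$. If no function in $\cF_m$ vanishes at every point of $Q\cap\eta^{-1}(Z-y)$, then $\cE(Z)\lesssim m^{-(r-s)}$.
\end{lemma}
\begin{proof}
Let $\Lambda$ be a real functional of norm at most one on $H^s(\Omega)$ that annihilates $\cL(Z)$, extended complex linearly. The function $F(z)=\Lambda(\phi(z,\cdot))$ is holomorphic on $U$, is bounded there by a constant $C_0$, and vanishes on $Z\cap U$. Hence $F(y+\eta\,\cdot)/C_0\notin\cF_m$, which means that $|F|<C_0e^{-m}$ on $y+\eta Q$. By Lemma~\ref{lem:prop}, $|F|\le Ce^{-\gamma m}$ on $Q_R\cup\overline{\Delta_\eta}$. We claim that
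\begin{equation}\label{eq:moments}
|\Lambda(x^\alpha)|\le C^{|\alpha|+1}e^{-\gamma m}\qquad\text{for all }\alpha.
\end{equation}

In case (A), $\partial^\alpha F(0)=\sigma^{(|\alpha|)}(0)\Lambda(x^\alpha)$. The claim follows from Cauchy's estimate, \eqref{eq:noncancel} and $\alpha!\le|\alpha|!$.

In case (B), fix a unit vector $\theta$ with $\theta_1\ge0$, and let $I=[-D,D]+i\pi/2$. The function $b\mapsto\Lambda(\tanh(\theta\cdot x-b))$ is holomorphic and uniformly bounded on the connected set
$$\{b:\ |\operatorname{Re}b|<D+2,\ -1<\operatorname{Im}b<4,\ \operatorname{dist}(b,I)>1/2\}.$$
It is $O(e^{-\gamma m})$ on $[-1,1]$. By Lemma~\ref{lem:prop}, the same is true, with a smaller $\gamma$, on the curve $\Gamma=\{b:\operatorname{dist}(b,I)=1\}$. For $x\in\Omega$, the residue theorem gives
$$(\theta\cdot x)^k=-\frac1{2\pi i}\oint_\Gamma(b-i\pi/2)^k\tanh(\theta\cdot x-b)\,db.$$
Thus $|\Lambda((\theta\cdot x)^k)|\le C^{k+1}e^{-\gamma m}$. By homogeneity, the polynomial $v\mapsto\Lambda((v\cdot x)^k)$ obeys a bound of this form on $Q_1$. Its coefficients are $\frac{k!}{\alpha!}\Lambda(x^\alpha)$, so \eqref{eq:coeff} gives \eqref{eq:moments}.

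Let $\|f\|_{H^r(\Omega)}\le1$, and take $p$ from \eqref{eq:jackson}. Since $\|p\|_{L^2(B)}\lesssim1$, estimates \eqref{eq:coeff} and \eqref{eq:moments} yield
$$|\Lambda(f)|\lesssim(k+1)^{-(r-s)}+C^{k+1}e^{-\gamma m}.$$
With $k=\lfloor cm\rfloor$ and $c$ small, this is $O(m^{-(r-s)})$. The distance from $f$ to $\cL(Z)$ is the supremum of $|\Lambda(f)|$ over all such $\Lambda$.
\end{proof}

Let $\cH$ be the Hardy space of power series $G=\sum c_\alpha z^\alpha$ with real coefficients and $\|G\|^2=\sum c_\alpha^2<\infty$. We have $\|FG\|\le\|G\|\sup_{\Delta_1}|F|$. Approximating the unit ball of $\cH$ on $\Delta_{1/2}$ to accuracy $e^{-t}$ takes about $t^d$ dimensions. The next lemma shows that, modulo a function of ``degree'' $m$, only $mt^{d-1}$ are needed.

\begin{lemma}[Approximate division]\label{lem:div}
Let $m,t\ge1$. Let $F\in\cH$ satisfy $|F|\le1$ on $\Delta_1$ and $|F(0)|\ge e^{-m}$. There is a space $W$ of real polynomials with $\dim W\le Cmt^{d-1}$ such that every $G\in\cH$ with $\|G\|\le1$ can be written as
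$$G=w+FP+G_1,\qquad w\in W,\quad P,G_1\in\cH,$$
where $|P|\le Ce^{t}$ and $|G_1|\le Ce^{-t}$ on $\overline{\Delta_{1/2}}$. The constant depends only on $d$.
\end{lemma}
\begin{proof}
Let $\mathbb P\subset\cH$ consist of the polynomials of total degree less than $6t$, and let $\Pi$ be the orthogonal projection onto $\mathbb P$. The operator $P\mapsto\Pi(FP)$ on $\mathbb P$ has norm at most one. In the monomial basis, ordered by degree, it is triangular with diagonal entries $F(0)$. Its singular values therefore have product at least $e^{-m\dim\mathbb P}$. Consequently, at most $m\dim\mathbb P/t\le Cmt^{d-1}$ of them are less than $e^{-t}$.

Let $W$ be spanned by the corresponding left singular vectors. Then $\Pi G=w+\Pi(FP)$ with $w\in W$, $P\in\mathbb P$ and $\|P\|\le e^t$. Put $G_1=(I-\Pi)(G-FP)$. For $|z|_\infty\le1/2$, the Cauchy--Schwarz inequality gives $|P(z)|\le Ce^t$ and
$$|G_1(z)|\le2e^t\Big(\sum_{|\alpha|\ge6t}4^{-|\alpha|}\Big)^{1/2}\le Ce^t2^{-3t}\le Ce^{-t}.\qedhere$$
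\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Some cube $y+\eta Q$ of the cover has mass at least a constant $\kappa>0$ for the measure in the hypothesis. Replace $z_j$ by $(z_j-y)/\eta$. The average law then dominates a measure $\nu$ on $Q$ with $\nu(Q)\ge\kappa$ and density at most $\delta^{-d}$. Set
$$L=\log(e/\delta),\qquad m=c_0(n/L^{d-1})^{1/d},$$
where the constant $c_0\le1$ is fixed in Step 3. We may assume that $m$ exceeds a large constant $m_0$, since otherwise the theorem follows from $\cE\lesssim1$. In particular, $L\le n$. By Lemma~\ref{lem:dual}, it suffices to show that, with the stated probability, no $F\in\cF_m$ vanishes at all the $z_j$ in $Q$.

\textbf{Step 1. Choice of a scale.} Define
$$p(t)=\sup_{F\in\cF_m}\nu\{z\in Q:|F(z)|\le e^{-t}\}.$$
The constant function $e^{-m}$ shows that $p(t)\ge\kappa$ for $t\le m$. By Lemma~\ref{lem:remez}, there is a constant $A\ge2$ such that
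$$p(AmL)\le C\delta^{-d}e^{-AL}\le\kappa/2.$$
Put $t_k=2^{-k}AmL$ and $K=\lceil\log_2(AL)\rceil$. Then $p(t_K)-p(t_0)\ge\kappa/2$. Since $\sum_{k\ge0}(k+1)^{-2}<2$, there is $0\le k<K$ with
$$p(t_{k+1})-p(t_k)\ge4\varepsilon,\qquad \varepsilon:=\frac{\kappa}{16(k+1)^2}.$$
Write $t=t_k$, and note that $t>m$. Choose $F_0\in\cF_m$ such that $E=\{z\in Q:|F_0(z)|\le e^{-t/2}\}$ satisfies $\nu(E)\ge p(t)+2\varepsilon$. By the definition of $p(t)$,
\begin{equation}\label{eq:large}
\nu\{z\in E:|F(z)|>e^{-t}\}\ge2\varepsilon\qquad\text{for every }F\in\cF_m.
\end{equation}

\textbf{Step 2. Reduction of dimension on $E$.} Take $z^0\in Q$ with $|F_0(z^0)|\ge e^{-m}$. Apply Lemma~\ref{lem:div} to $F_0(z^0+\cdot)^8$, with $8m$ and $2t$ in place of $m$ and $t$. Since $E-z^0\subset Q_{1/4}$ and $|F_0|^8\le e^{-4t}$ on $E$, we obtain a space $W$ of polynomials such that every $F\in\cF_m$ has some $w\in W$ with
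\begin{equation}\label{eq:close}
|F-w|\le Ce^{-2t}\le e^{-t}/3\qquad\text{on }E.
\end{equation}
The last inequality holds because $t>m_0$. Moreover,
$$\dim W\le Cmt^{d-1}\le N:=\beta2^{-k}n,\qquad \beta=CA^{d-1}c_0^d.$$
Neither $E$ nor $W$ depends on the sample.

\textbf{Step 3. Sampling.} Let $F\in\cF_m$. By \eqref{eq:large}, after replacing $F$ by $-F$ if necessary, the set $\{z\in E:F(z)>e^{-t}\}$ has $\nu$-measure at least $\varepsilon$. By \eqref{eq:close}, it is contained in $\{z\in E:2e^tw(z)>1\}$, and $F$ is positive on this larger set. It therefore suffices that the conclusion of Lemma~\ref{lem:net} hold with $\lambda=\varepsilon n$.

Fix $c_0$ so small that $\beta\le1$ and
$$\beta2^{-j}\log\frac{2e2^j}{\beta}\le\frac{\kappa}{160(j+1)^2}\qquad\text{for all }j\ge0.$$
Then $(2en/N)^N\le e^{\varepsilon n/10}$. If $\varepsilon n\ge8$, the failure probability is at most $2e^{-\varepsilon n/5}$. In all cases it is at most $Ce^{-\varepsilon n/5}$. Finally, $\varepsilon\gtrsim K^{-2}\gtrsim\log^{-2}(n+1)$.
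\end{proof}

\subsection{Parameters in a thin box}

The first lemma shows that a small network has small moments in the parameter variable. We write $g_a=\sum_ja_j\phi(z_j,\cdot)$ for real coefficients $a_j$.

\begin{lemma}\label{lem:stab}
There is $\eta_0\in(0,1/4]$ such that, for all $z_j\in Q_{2\eta_0}$, all $a$ with $\|a\|_1\le1$, and every polynomial $p$,
$$\Big|\sum_ja_jp(z_j)\Big|\le C\|g_a\|_{L^2(B)}^\gamma\sup_{\Delta_1}|p|.$$
\end{lemma}
\begin{proof}
Put $\varepsilon=\|g_a\|_{L^2(B)}$. The functions $g_a$ are uniformly bounded and Lipschitz on $B$, so $\sup_B|g_a|\le C\varepsilon^{2/(d+2)}$. We shall find a local biholomorphism $\Psi$ at $0\in\CC^d$ with $\Psi(0)=0$, and a holomorphic function $\omega$ with $\omega(0)=1$, such that for small $\eta_0$
\begin{equation}\label{eq:mu}
\mu_\alpha:=\sum_ja_j\omega(z_j)\Psi(z_j)^\alpha\qquad\text{satisfies}\qquad|\mu_\alpha|\le C^{|\alpha|+1}\varepsilon^\gamma.
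\end{equation}

In case (A), take $\Psi(z)=z$ and $\omega=1$. For small $\eta_0$, the function $g_a$ is holomorphic and uniformly bounded on $\Delta_{D+2}$. Lemma~\ref{lem:prop} gives $|g_a|\le C\varepsilon^\gamma$ on $\overline{\Delta_1}$. Since $\partial^\alpha g_a(0)=\sigma^{(|\alpha|)}(0)\mu_\alpha$, Cauchy's estimate and \eqref{eq:noncancel} give \eqref{eq:mu}.

In case (B), write $x=(x_1,x')$, $B=B_1\times B'$ and $\theta=(\theta_1,\theta')$. Take
$$\Psi(z)=(\Psi_1,\Psi')=\Big(\frac{z_1+i\pi/2}{\theta_1}-\frac{i\pi}2,\ -\frac{\theta'}{\theta_1}\Big),\qquad\omega=\frac1{\theta_1}.$$
The Jacobian of $\Psi$ at the origin is $\operatorname{diag}(1,-2,\dots,-2)$. Fix $x'\in B'$. In the strip $-1<\operatorname{Im}x_1<4$, the function $x_1\mapsto\phi(z_j,x)$ has exactly one pole. It lies at $i\pi/2+\Psi_1(z_j)+\Psi'(z_j)\cdot x'$ and has residue $\omega(z_j)$. For small $\eta_0$, all these poles are within $1/4$ of $i\pi/2$, and $g_a(\cdot,x')$ is uniformly bounded on
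$$\{x_1:\ |\operatorname{Re}x_1|<D+2,\ -1<\operatorname{Im}x_1<4,\ |x_1-i\pi/2|>1/2\}.$$
By Lemma~\ref{lem:prop}, $|g_a|\le C\varepsilon^\gamma$ on the circle $|x_1-i\pi/2|=1$. Integration against $(x_1-i\pi/2)^k$ gives
$$\Big|\sum_ja_j\omega(z_j)\big(\Psi_1(z_j)+\Psi'(z_j)\cdot x'\big)^k\Big|\le C\varepsilon^\gamma,\qquad x'\in B'.$$
This polynomial in $x'$ has coefficients $\frac{k!}{\alpha!}\mu_\alpha$, $|\alpha|=k$, so \eqref{eq:coeff} gives \eqref{eq:mu}.

Now choose $\rho>0$ so that $\Psi^{-1}$ is holomorphic near $\overline{\Delta_\rho}$ and maps it into a part of $\Delta_1$ where $1/2\le|\omega|\le2$. Decrease $\eta_0$ so that $\Psi$ maps $Q_{2\eta_0}$ into $\Delta_{\rho/2}$, with $\Psi^{-1}\circ\Psi$ the identity there. If $\sup_{\Delta_1}|p|\le1$, then $(p/\omega)\circ\Psi^{-1}=\sum c_\alpha\zeta^\alpha$ with $|c_\alpha|\le2\rho^{-|\alpha|}$. We also have $|\mu_\alpha|\le2(\rho/2)^{|\alpha|}$. Hence
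$$\Big|\sum_ja_jp(z_j)\Big|=\Big|\sum_\alpha c_\alpha\mu_\alpha\Big|\lesssim\sum_\alpha\min\{2^{-|\alpha|},C^{|\alpha|+1}\varepsilon^\gamma\}.$$
Using $\min\{u,v\}\le u^{1-\vartheta}v^\vartheta$ with a small fixed $\vartheta>0$, we bound the last sum by $C\varepsilon^{\gamma\vartheta}$.
\end{proof}

Let $0<h\le\eta_0$, and let $1\le m\le J$ be integers. Set
$$(l_1,\dots,l_d)=(\eta_0,\dots,\eta_0,h),\qquad(n_1,\dots,n_d)=(J,\dots,J,m),\qquad N=mJ^{d-1},$$
and $\mathcal B_h=\prod_i[-l_i,l_i]$. Let $T_k$ be the Chebyshev polynomials, and put $\widehat T_0=1$ and $\widehat T_k=\sqrt2\,T_k$ for $k\ge1$. For $N$ points $Z=(z_j)$, define the square matrix
$$\sA(Z)=N^{-1/2}\big(p_\alpha(z_j)\big)_{\alpha,j},\qquad p_\alpha(z)=\prod_{i=1}^d\widehat T_{\alpha_i}(z_i/l_i),\quad0\le\alpha_i<n_i.$$
The \emph{Chebyshev grid} is the product of the sets $\{l_i\cos\frac{(2k-1)\pi}{2n_i}:1\le k\le n_i\}$. For this grid, $\sA(Z)$ is an orthogonal matrix.

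\begin{lemma}\label{lem:obstruct}
There is $h_0\in(0,\eta_0]$ with the following property. Let $h\le h_0$ and $m\le J\le m\log(1/h)$. If the $N$ points $Z$ lie in $2\mathcal B_h$ and at most $m^d$ singular values of $\sA(Z)$ are less than $e^{-J}$, then $\cE(Z)\gtrsim m^{-(r-s)}$.
\end{lemma}
\begin{proof}
\textbf{Step 1. Most of the network is nearly polynomial in $x_d$.} There is a subspace $V\subset\RR^N$ of codimension at most $m^d$ on which $\|\sA a\|_2\ge e^{-J}\|a\|_2$. Since $e^J\le h^{-m}$, we have $N\le J^d\le h^{-dm}$ and
$$\sup_{\Delta_1}|p_\alpha|\le C^J(C/h)^m\le h^{-Cm}.$$
For $a\in V$ with $\|a\|_1=1$, Lemma~\ref{lem:stab} gives
$$e^{-J}N^{-1/2}\le\|\sA a\|_2\le\max_\alpha\Big|\sum_ja_jp_\alpha(z_j)\Big|\le h^{-Cm}\|g_a\|_{L^2(B)}^\gamma.$$
Thus there is a constant $C_1\ge1$, independent of $h$, such that
\begin{equation}\label{eq:cond}
\|g_a\|_{H^s(B)}\ge h^{C_1m}\|a\|_1,\qquad a\in V.
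\end{equation}

In both (A) and (B), the coefficient of $x_d$ in the argument of each neuron has modulus at most $4h$. Expand the activation in powers of this term. On a fixed complex neighbourhood of $B$, the remainder after $k\ge1$ terms is at most $(Ch)^k$. By Cauchy's estimates, there is a smooth function $q_a$, polynomial of degree less than $k$ in $x_d$, with $\|g_a-q_a\|_{H^s(B)}\le(Ch)^k\|a\|_1$. Choose $h_0$ so that $Ch\le\sqrt h/2$, and take $k=\lceil2C_1m\rceil$. Then \eqref{eq:cond} yields
\begin{equation}\label{eq:nearpoly}
\|g_a-q_a\|_{H^s(B)}\le\tfrac12\|g_a\|_{H^s(B)},\qquad a\in V.
\end{equation}

\textbf{Step 2. A target function.} Fix a nonzero $\psi\in C_c^\infty(0,1)$. Divide the $i$th side of $B$ into $2k$ equal intervals, and let $\mathcal S_i$ be spanned by the rescaled copies of $\psi$ on them. The functions in $\mathcal S_d$ that are $L^2$-orthogonal to all polynomials of degree less than $k$ form a subspace $\mathcal S_d'$ of dimension at least $k$. The space $\mathcal S=\mathcal S_1\otimes\dots\otimes\mathcal S_{d-1}\otimes\mathcal S_d'$ has dimension greater than $m^d$.

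The bumps have disjoint supports, so $\|f\|_{H^j}\simeq k^j\|f\|_{L^2}$ for $f\in\mathcal S$ and each fixed integer $j\ge0$. By interpolation,
\begin{equation}\label{eq:bern}
\|f\|_{H^r(\Omega)}\lesssim k^{r-s}\|f\|_{H^s(B)},\qquad f\in\mathcal S.
\end{equation}
Integration by parts shows that $\mathcal S$ is orthogonal in $H^s(B)$ to every $q_a$.

The orthogonal complement of $\{g_a:a\in V\}$ within $\cL(Z)\subset H^s(B)$ has dimension at most $m^d$. Choose a nonzero $f\in\mathcal S$ orthogonal to that complement. For $a\in V$, \eqref{eq:nearpoly} gives, in $H^s(B)$,
$$|\langle f,g_a\rangle|=|\langle f,g_a-q_a\rangle|\le\tfrac12\|f\|\,\|g_a\|.$$
The projection of $f$ onto $\cL(Z)$ therefore has norm at most $\|f\|/2$. Hence $\|f-g\|_{H^s(\Omega)}\ge\frac12\|f\|_{H^s(B)}$ for all $g\in\cL(Z)$. Together with \eqref{eq:bern} and $k\simeq m$, this proves the lemma.
\end{proof}

We now verify the singular value condition for two configurations.

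\begin{lemma}\label{lem:config}
There is $\ell_0$ such that the following holds for all integers $\ell\ge\ell_0$ and $m\ge1$. Put $h=e^{-\ell}$ and $J=m\ell$, so that $N=m^d\ell^{d-1}$. Let $\delta\ge0$, and fix $\xi\in(Q_\delta)^N$.
\begin{enumerate}
\item[(a)] If $m\delta\le4e^{-4\ell}$ and $Z$ is the Chebyshev grid, then $\cE(Z+\xi)\gtrsim m^{-(r-s)}$.
\item[(b)] If $\delta\le4e^{-4\ell}$, $\ell\le d\log J$, and $Z$ consists of $N$ independent samples from the Chebyshev distribution of $\mathcal B_h$, then $\cE(Z+\xi)\gtrsim m^{-(r-s)}$ with probability at least $1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For large $\ell$ we have $\delta\le h\le h_0$, so the perturbed points lie in $2\mathcal B_h$. Let $\mathcal N$ be the number of singular values of $\sA(Z+\xi)$ less than $e^{-J}$. By Lemma~\ref{lem:obstruct}, it suffices to show that $\mathcal N\le m^d$.

(a) The $i$th coordinate of each point, divided by $l_i$, moves by at most $\beta/n_i$, where $\beta=Ce^{-3\ell}\le1$. Call a grid point exceptional if one of its normalized coordinates $\cos\vartheta$ has $\sin\vartheta<4\sqrt\beta$. At most $2bn_i/\pi$ of the angles $(2k-1)\pi/(2n_i)$ lie in $[0,b]$, and the angles are symmetric about $\pi/2$. So there are at most $C\sqrt\beta N$ exceptional points.

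Let $v=\cos\vartheta$ be the $i$th normalized coordinate of any other point. Since also $\sin\vartheta\ge1/n_i$, we have $1-v^2\ge4\beta/n_i$. For $|v'-v|\le\beta/n_i$ it follows that
$$1-v'^2\ge1-v^2-3\beta/n_i\ge(1-v^2)/4\ge4\beta.$$
The inequality $|T_k'(v')|\le k/\sqrt{1-v'^2}$ now shows that each $p_\alpha$ changes by at most $C\sqrt\beta$ at this point.

Thus $\sA(Z+\xi)$ is the sum of an orthogonal matrix, a matrix of rank at most $C\sqrt\beta N$, and a matrix of squared Frobenius norm at most $C\beta N$. The last matrix has at most $4C\beta N$ singular values above $1/2$. Hence $\|\sA(Z+\xi)a\|_2\ge\|a\|_2/2$ on a subspace of codimension at most $C\sqrt\beta N$. Since $e^{-J}<1/2$, for large $\ell$ we get
$$\mathcal N\le Ce^{-3\ell/2}\ell^{d-1}m^d\le m^d.$$

(b) We use Mahler's lower bound for the mean logarithm of an integer polynomial \cite{mahler}, with the interval $[-2,2]$ in place of the circle. The $dN$ variables $v_{j,i}=2(z_{j,i}+\xi_{j,i})/l_i$ are independent translates of an arcsine variable on $[-2,2]$. This interval has capacity one, so $\EE\log|v_{j,i}-\zeta|\ge0$ for every $\zeta\in\CC$. Let $P$ be a nonzero polynomial in these variables with integer coefficients. Factoring $P$ in one variable shows that $\EE\log|P|$ is at least the corresponding expectation for its leading coefficient. By induction, $\EE\log|P|\ge0$.

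Apply this to $P=\det(v_j^\alpha)_{\alpha,j}$. For $k\ge1$, the polynomial $\widehat T_k(v/2)$ has leading coefficient $2^{-1/2}$. A triangular change of basis gives $|\det\sA(Z+\xi)|\ge(2^dN)^{-N/2}|P|$, and so
$$\EE\log|\det\sA(Z+\xi)|\ge-CN\log(N+1).$$
On the other hand, $|T_k(v)|\le e^{k\sqrt{2\tau}}$ for real $|v|\le1+\tau$. Taking $\tau=\delta/h\le4e^{-3\ell}$ gives
$$\|\sA(Z+\xi)\|\le C\sqrt N\exp(CJe^{-3\ell/2}).$$
Since $\log|\det\sA|\le-J\mathcal N+N\log^+\|\sA\|$, we conclude that
$$\EE\,\mathcal N\le Cm^d\ell^{d-1}\Big(\frac{\log(N+1)}J+e^{-3\ell/2}\Big).$$
Here $N\le J^d$ and $J\ge e^{\ell/d}$, so the right-hand side is at most $m^d/2$ for large $\ell$. Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Let $L$ be the argument of $\Phi_n$ in the assertion being proved, and put $\ell=\lfloor L/4\rfloor$. We may take $\ell_0\ge1$. If $\ell<\ell_0$, the assertion follows from \eqref{eq:width}. Otherwise let
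$$m=\big\lceil(n/\ell^{d-1})^{1/d}\big\rceil.$$
Then $N=m^d\ell^{d-1}\ge n$ and $m^{-(r-s)}\gtrsim\Phi_n(L)$. Deleting points cannot decrease $\cE$. It therefore suffices to construct $N$ points, with $\xi_j=0$ for $j>n$, and keep the first $n$.

For (ii), the relation $e^L=e+\delta^{-1}n^{-1/d}$ and $L\ge4$ give $\delta n^{1/d}\le2e^{-4\ell}$. Since $m\le2n^{1/d}$, Lemma~\ref{lem:config}(a) applies to every $\xi$.

For (i), suppose first that $\delta\le n^{-2/d}$. Then $\delta^{-1}n^{-1/d}\ge\delta^{-1/2}$, and the assertion follows from (ii). If $\delta>n^{-2/d}$, then $4\ell\le L\le1+\log n$, so $\ell\le\log n\le d\log J$. Also $\delta=e^{1-L}\le4e^{-4\ell}$. Choose $Z$ as in Lemma~\ref{lem:config}(b), independently of $\xi$. The lower bound then holds with joint probability at least $1/2$. By Fubini's theorem, it holds with probability at least $1/2$ for some fixed $Z$.
\end{proof}

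\subsection{Proofs of Theorems \ref{thm:grid} and \ref{thm:sz}}\label{sec:gridproof}

\begin{proof}[Proof of Theorem \ref{thm:sz}]
Let $F\in\cF_m$, and let $X=X_1\times\dots\times X_k\times Y$ be the grid. After a translation, $|F|\le1$ on $\Delta_1$, $|F(0)|\ge e^{-m}$ and $X\subset Q_{1/4}$. We first construct a linear operator $\mathcal I$ on $\cH$ such that
\begin{equation}\label{eq:interp}
\mathcal IG=G\ \text{ on }X,\qquad\sup_{\Delta_1}|\mathcal IG|\le C^M\sup_{\Delta_{1/2}}|G|.
\end{equation}

In each of the first $k$ variables, use Lagrange interpolation in Newton's form. By Cauchy's formula on the circle of radius $1/2$, a divided difference of order $j$ is at most $4^{j+1}$ times the supremum on that circle, for any nodes in $[-1/4,1/4]$. The $j$th Newton polynomial is at most $(5/4)^j$ on the unit disc.

In the remaining variables, interpolate on $Y$ by the translates $K(\cdot-y)$, $y\in Y$, of
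$$K(y)=\prod_i\Big(\frac{\sin(AMy_i)}{AMy_i}\Big)^{d+1}.$$
For real $y$ we have $|K(y)|\le(AM|y|_\infty)^{-d-1}$. By separation, $\sum_{y'\in Y\setminus\{y\}}|K(y-y')|\le1/2$ for all $y\in Y$ if the constant $A$ is large. The interpolation matrix then has an inverse of $\ell^\infty$ norm at most $2$. Moreover, $|Y|\le CM^d$, and the translates are bounded by $C^M$ on the unit polydisc. The tensor product of these operators satisfies \eqref{eq:interp}.

Let $S$ be the set of zeros of $F$ in $X$. Give $\RR^S$ the quotient norm $\|v\|_*=\min\{\|G\|:G\in\cH,\ G|_S=v\}$. Take $W$ from Lemma~\ref{lem:div} with $t=C_2M$. Given $v$ with $\|v\|_*=1$, decompose a minimizer as $G=w+FP+G_1$. Since $F$ vanishes on $S$, we have $v-w|_S=(\mathcal IG_1)|_S$. For a large constant $C_2$, \eqref{eq:interp} gives
$$\|v-w|_S\|_*\le C^Me^{-t}\le1/2.$$
A proper subspace cannot be within $1/2$ of every unit vector. Hence $W|_S=\RR^S$, and $|S|\le\dim W\le CmM^{d-1}$.
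\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grid}]
Some cube $y+\eta Q$ of the cover contains at least $cn$ points of $Z$. Since $\eta\le1$, the set $Q\cap\eta^{-1}(Z-y)$ lies in an $M$-grid in $Q$. Put $m=c_1n/M^{d-1}$ with a small constant $c_1$. If $m<1$, the upper bound is trivial. Otherwise Theorem~\ref{thm:sz} shows that no function in $\cF_m$ vanishes on this set, and Lemma~\ref{lem:dual} gives the upper bound.

For the lower bound, take $J=M$, $m=\lceil n/M^{d-1}\rceil$ and $h=\min\{h_0,e^{-M}\}$. The Chebyshev grid is an $M$-grid with at least $n$ points, and its matrix $\sA$ is orthogonal. By Lemma~\ref{lem:obstruct}, each of its $n$-point subsets has $\cE\gtrsim m^{-(r-s)}\gtrsim(M^{d-1}/n)^{r-s}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:separate}]
The assertion about products follows from Theorem~\ref{thm:grid} and \eqref{eq:width}. For the samples, take $\ell=\lfloor\log n\rfloor$ and $m=\lceil(n/\ell^{d-1})^{1/d}\rceil$. Lemma~\ref{lem:config}(b), with $\xi=0$, gives the lower bound with probability at least $1/2$ for $N\ge n$ samples, and hence for the first $n$. On a concentric sub-box of mass $1/2$, the Chebyshev density is at most $C/h\le h^{-d}$. Theorem~\ref{thm:upper}, with $\delta=h$, gives the upper bound with probability tending to one.
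\end{proof}

\section{Conclusion}\label{sec:conclusion}

For the neurons of \cite{lmx}, replacing a designed parameter set by an arbitrary one with noise of size $\delta$ divides the effective width by $\log^{d-1}(e/\delta)$ in the worst case. This factor is sharp. It also appears for independent samples from a thin box, whereas product grids avoid it even after most of their points are deleted.

Two questions are not settled here. When $\delta\ge n^{-1/d-o(1)}$, we have not determined the order achieved by the best perturbation chosen with knowledge of $Z$. Theorem~\ref{thm:lower}(ii) shows that $\delta\gtrsim n^{-1/d}$ is necessary to restore the optimal order for every $Z$, but we do not know whether it is sufficient. Also, our argument uses that the parameter space has dimension $d$. It does not give the exact power of the logarithm for $\tanh(w\cdot x+b)$ when all $d+1$ parameters vary freely.

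\end{document}
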